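# A Simple Proof of the Convergence Rate of a Multilevel Smoothing Spline Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the convergence theorem of Hwang, Lee, Cho and Zhang for their spline-based multilevel estimator. For $J$ quasi-uniform knots, nonrandom weights tending to one, and centered uncorrelated errors of bounded variance, a function with square integrable second derivative is estimated with integrated mean squared error $O(J^{-3/4}\lambda^{-1/4}+\lambda/J)$, for every nonrandom penalty $\lambda>0$. The original statement leaves its condition on the knots implicit, so we also cover every design satisfying the norm comparison behind the original proof. One consequence of the mean value theorem bounds both the leverages of the smoother and the $L_2$ norm of the error. No eigenvalue estimate, entropy bound, embedding theorem or quadrature lemma is needed.

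KEY WORDS: convergence rate, leverage, linear smoother, multilevel model, sampling inequality, smoothing spline.

## 1 Introduction

Multilevel data are often analyzed by estimating a parameter within each group and then smoothing the estimates across groups. Hwang, Lee, Cho and Zhang (n.d.), hereafter HLCZ, do this with an EM algorithm whose limit is a weighted cubic smoothing spline. Their main theorem bounds the $L_2$ error of this spline and yields the rate $J^{-2/5}$ for $J$ groups.

Rates of this kind are usually proved in one of three ways. First, one can diagonalize the smoother and estimate its eigenvalues (Craven and Wahba, 1979; Ragozin, 1983; Speckman, 1985; Utreras, 1988). Second, one can combine the entropy of a Sobolev ball with empirical process inequalities (van de Geer, 2000). Third, one can control the noise through the reproducing kernel of a scaled Sobolev norm (Eggermont and LaRiccia, 2006, 2009). The third route is the simplest known to us, and HLCZ follow it. Each route needs one tool for the noise and a further argument for passing from sums over the knots to integrals.

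In this work, one elementary inequality does both jobs. We cut $[0,1]$ into blocks and bound the sum of the blockwise maxima of $f^2$ by the quadratic form that defines the estimator. Keeping only the largest term bounds the leverages, and hence the variance. Keeping all the terms bounds the integral of $f^2$.

The ingredients have a history. The bias bound goes back to Craven and Wahba (1979). The block inequality is a one-dimensional sampling inequality, of the type developed by Ragozin (1983), Utreras (1988) and Narcowich et al. (2005). The link between leverages and bounds on point evaluations is also known; see Pauwels et al. (2018). Closest to our treatment of the variance are the kernel bound of Eggermont and LaRiccia (2006, Section 2) and the work of Tuo and Zou (2024) on kernel ridge regression. The former works in a continuous norm that must later be compared with the discrete one. The latter takes such a comparison and a Sobolev interpolation inequality as inputs. Our contribution is an arrangement that needs neither input.

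Section 2 recalls the model and the estimator, and Section 3 states the results. Section 4 treats other designs and inexact first-level estimates; it is not needed for the main theorem. Section 5 compares the argument with the earlier one. The proofs of the results in Section 3 are completed in the Appendix.

## 2 Model and Methodology

### 2.1 Multilevel Model

Let $0\le z_1<\dots<z_J\le1$, with $J\ge2$. The latent parameters are

$$\beta_j=\mu(z_j)+\xi_j,\qquad j=1,\dots,J,$$

where the $\xi_j$ are i.i.d. with mean zero and known variance $\sigma^2>0$. Only first-level estimates $\hat\beta_j$ are observed. HLCZ model $\hat{\boldsymbol\beta}$, given $\boldsymbol\beta$, as normal with mean $\boldsymbol\beta$ and known covariance $\mathrm{diag}(V_1,\dots,V_J)$.

Put $\varepsilon_j=\hat\beta_j-\mu(z_j)$ and $d_j=\sigma^2/(\sigma^2+V_j)\in(0,1]$. By the law of total covariance,

$$E\varepsilon_j=0,\qquad E\varepsilon_i\varepsilon_j=0\quad(i\ne j),\qquad E\varepsilon_j^2\le\sigma^2+V_j=\sigma^2/d_j. \tag{1}$$

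We use nothing about the errors beyond (1). Unless stated otherwise, the $z_j$, the $V_j$ and the penalty $\lambda$ are nonrandom, and they may change with $J$.

### 2.2 Estimation

Let $\mathcal W$ be the space of functions on $[0,1]$ with absolutely continuous first derivative and square integrable second derivative. Write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L_2$ and uniform norms. Given a basis $N_1,\dots,N_J$ of the natural cubic splines with knots $z_j$, the estimator of HLCZ is

$$\hat\mu=\sum_{k}\hat\theta_kN_k,\qquad \hat{\boldsymbol\theta}=(\boldsymbol N^\top\boldsymbol D\boldsymbol N+\lambda\boldsymbol W)^{-1}\boldsymbol N^\top\boldsymbol D\hat{\boldsymbol\beta},$$

where $\boldsymbol N_{jk}=N_k(z_j)$, $\boldsymbol W_{jk}=\int N_j''N_k''$ and $\boldsymbol D=\mathrm{diag}(d_j)$. Thus $\hat\mu$ minimizes

$$L(f)=\sum_j d_j\{\hat\beta_j-f(z_j)\}^2+\lambda\|f''\|^2$$

over natural cubic splines. Any values at the knots are interpolated by a natural cubic spline, and this spline minimizes $\|f''\|$ among all interpolants in $\mathcal W$ (Green and Silverman, 1994, Chapter 2). Hence $\hat\mu$ minimizes $L$ over all of $\mathcal W$.

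Define

$$[f,g]=\sum_jd_jf(z_j)g(z_j)+\lambda\int_0^1f''g'',\qquad Q(f)=[f,f].$$

The estimator is linear: $\hat\mu=\sum_j\hat\beta_jl_j$, where $l_j$ is the fit to the $j$th unit vector. For those data, the derivative of $L$ at $l_j$ vanishes in every direction, which gives the normal equation

$$[l_j,f]=d_jf(z_j),\qquad f\in\mathcal W. \tag{2}$$

The numbers $s_j=l_j(z_j)$ are the leverages, that is, the diagonal entries of the smoothing matrix.

## 3 Theoretical properties

The first two assumptions are those of HLCZ, with the error condition weakened to (1).

(A1) $\max_jV_j/\sigma^2\to0$ as $J\to\infty$.

(A2) The errors satisfy (1), and $\mu\in\mathcal W$.

From (A1) we need only that $d_j\ge1/2$ for all $j$ when $J$ is large.

A condition on the knots is also necessary, although HLCZ do not display one. If all knots lie in $[0,1/2]$, then $\mu=0$ and $\mu(z)=(z-1/2)_+^3$ generate the same data, and no estimator is consistent for both. The knots in HLCZ are rescaled months or other equally spaced points. These satisfy the following condition with $a=2$.

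(A3) For a constant $a\ge1$, we have $z_1\le a/J$, $1-z_J\le a/J$, and $1/(aJ)\le z_{j+1}-z_j\le a/J$ for all $j<J$.

**Theorem 1.** *Under (A1)–(A3), for every nonrandom sequence $\lambda=\lambda_J>0$,*

$$E\|\hat\mu-\mu\|^2=O\big(J^{-3/4}\lambda^{-1/4}+\lambda/J\big). \tag{3}$$

*Consequently $\|\hat\mu-\mu\|=O_p\big((J^{3/4}\lambda^{1/4})^{-1/2}+(\lambda/J)^{1/2}\big)$, which is $O_p(J^{-2/5})$ for $\lambda\asymp J^{1/5}$.*

The second sentence is the conclusion of Theorem 1 of HLCZ, and it follows from (3) by Markov's inequality. Their uniform rate comes from the same argument.

**Corollary 1.** *Under (A1)–(A3), the choice $\lambda\asymp J^{1/5}$ gives $\|\hat\mu-\mu\|_\infty=O_p(J^{-3/10})$.*

Both results rest on a finite-sample statement for arbitrary knots. For an integer $m\ge1$, divide $[0,1]$ into $m$ equal closed *blocks*, and divide each block into three equal open *cells*. Let $w_m$ be the minimum of $\sum_{z_j\in C}d_j$ over the $3m$ cells $C$.

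**Proposition 1.** *Let the knots be any distinct points of $[0,1]$, and let $\lambda>0$.*

*(i) If $w_m>0$ and $\kappa=25/w_m+1/(\lambda m^3)$, then every $f\in\mathcal W$ satisfies*

$$\|f\|_\infty^2\le\kappa\,Q(f),\qquad \|f\|^2\le\frac{\kappa}{m}\,Q(f).$$

*(ii) The leverages satisfy $0\le s_j\le1$. In the setting of (i), also $s_j\le\kappa$.*

*(iii) Under (A2), $E\,Q(\hat\mu-\mu)\le\lambda\|\mu''\|^2+\sigma^2\sum_js_j$.*

Under (A2) and $w_m>0$, the three parts combine to give

$$E\|\hat\mu-\mu\|^2\le\frac{\kappa}{m}\big(\lambda\|\mu''\|^2+\sigma^2J\kappa\big). \tag{4}$$

Suppose that $m$ can be chosen so that, for a constant $c>0$,

$$m\asymp\big\lceil(J/\lambda)^{1/4}\big\rceil\qquad\text{and}\qquad w_m\ge cJ/m. \tag{5}$$

Then $\kappa=O(m/J)$, and the right side of (4) is

$$O(\lambda/J+m/J)=O\big(\lambda/J+J^{-3/4}\lambda^{-1/4}+1/J\big).$$

The last term is at most the first if $\lambda\ge1$, and at most the second if $\lambda\le J$. Thus **(A2) and (5) imply (3)**.

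Under (A1) and (A3), checking (5) amounts to counting knots. The exception is the near-interpolation range $\lambda\lesssim J^{-3}$, where it suffices to show that the risk is bounded. Appendix A.2 does both.

## 4 Application

We now apply Proposition 1 outside the setting of Theorem 1, keeping (A1) and (A2). Here and in the Appendix, $\phi:\mathbb R\to[0,1]$ is a fixed smooth function supported in $(-1/2,1/2)$ with $\phi(0)=1$.

**Example 1.** The knots enter the proof of HLCZ in its last step, which compares a sum with an integral. In its uniform form (e.g., Eggermont and LaRiccia, 2006, Theorem 4), that comparison implies

$$\|f\|^2\le C_0\,Q(f)/J,\qquad f\in\mathcal W, \tag{6}$$

for a constant $C_0$. We show that (3) holds with (6) in place of (A3).

Apply (6) to $f(z)=\phi(3m(z-t))$, where $t$ is the center of a cell of weight $w_m$. Here $\|f\|^2=c_1/m$ and $\|f''\|^2=c_2m^3$, with $c_1,c_2>0$ depending only on $\phi$. Hence

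$$w_m\ge \frac{c_1J}{C_0m}-c_2\lambda m^3.$$

Take $m=\lfloor\{c_1J/(2C_0c_2\lambda)\}^{1/4}\rfloor$. If $m\ge1$, then $w_m\ge c_1J/(2C_0m)$ and (5) holds. If $m=0$, then $\lambda/J$ is bounded away from zero. In that case (6) and Proposition 1(ii)–(iii) give

$$E\|\hat\mu-\mu\|^2\le C_0(\lambda\|\mu''\|^2/J+\sigma^2)=O(\lambda/J).$$

**Example 2.** Let the knots be an ordered i.i.d. sample from a density bounded below by $p_0>0$ on $[0,1]$, and let (1) hold conditionally on them. Assume $J^3\lambda/(\log J)^4\to\infty$, and take $m=\lceil(J/\lambda)^{1/4}\rceil=o(J/\log J)$.

Each cell count is binomial with mean $\nu\ge p_0J/(3m)$. By Chernoff's bound, it falls below $\nu/2$ with probability at most $e^{-\nu/8}$. So, for large $J$, we have $w_m\ge p_0J/(12m)$ outside an event of probability at most $3m\exp\{-p_0J/(24m)\}\to0$. Applying (4) conditionally on the knots gives the $O_p$ conclusions of Theorem 1.

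**Example 3.** The first-level model may hold only approximately, and the $V_j$ may be estimated. Assume (A3) and $\lambda\asymp J^{1/5}$. Let $\tilde\mu$ be the fit to responses $\hat\beta_j+r_j$ with weights $\tilde d_j\in[1/2,1]$, where $r_j$ and $\tilde d_j$ are arbitrary random variables. Let $\tilde Q$ be the corresponding quadratic form.

Subtracting the normal equations of the two fits, tested at $f=\tilde\mu-\hat\mu$, gives

$$\tilde Q(f)=\sum_j\rho_jf(z_j),\qquad \rho_j=\tilde d_jr_j+(\tilde d_j-d_j)\{\hat\beta_j-\hat\mu(z_j)\}.$$

The Cauchy–Schwarz inequality yields $\tilde Q(f)\le2\sum_j\rho_j^2$. By (1) and Proposition 1(ii)–(iii), $\sum_j\{\hat\beta_j-\hat\mu(z_j)\}^2=O_p(J)$. Proposition 1(i) and the count (A.2) below are deterministic, so they apply to $\tilde Q$ and give

$$\|\tilde\mu-\hat\mu\|^2=O_p\Big(J^{-1}\sum_jr_j^2+\max_j|\tilde d_j-d_j|^2\Big).$$

The first term cannot be dropped, because adding a constant to all responses adds that constant to the fit.

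## 5 Summary and Discussion

In this paper, the rate of HLCZ has been derived from the normal equation and one block inequality. The reproducing kernel proof needs a scaled Sobolev embedding, the kernel of the continuous norm, a bound for a random sum of kernel sections, and a quadrature or empirical process argument for returning to the discrete criterion. Here the block inequality replaces both the embedding and the quadrature argument. The weight functions $l_j$, which come with the estimator, replace the kernel. Since the error is an exact linear combination of them plus a bias, no approximation between discrete and continuous problems is made.

The argument also yields the explicit risk bound (4). It accounts for the first-level error $\hat\beta_j-\beta_j$, which does not appear in the expansion of $L$ in the original proof.

Two limits should be noted. The constants are not sharp, and the method says nothing about the equivalent kernel of the spline. Also, as in the original theorem, a penalty selected from the data by generalized cross-validation is not covered.

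## Appendix

### A.1 Proof of Proposition 1

(i) Fix a block $B$. Let $u$ minimize $|f|$ among the knots in its left cell, and let $v$ do so in its right cell. Since $v-u>1/(3m)$, the mean value theorem gives a point of $B$ at which $|f'|\le3m(|f(u)|+|f(v)|)$. Across $B$, the derivative $f'$ changes by at most $\int_B|f''|\le m^{-1/2}\{\int_B(f'')^2\}^{1/2}$. Integrating $f'$ from $u$, over a distance of at most $1/m$, gives

$$\max_B|f|\le4|f(u)|+3|f(v)|+m^{-3/2}\Big\{\int_B(f'')^2\Big\}^{1/2}.$$

By the Cauchy–Schwarz inequality and the choice of $u$ and $v$,

$$\max_Bf^2\le\kappa\Big\{w_mf(u)^2+w_mf(v)^2+\lambda\int_B(f'')^2\Big\}\le\kappa\Big\{\sum_{z_j\in\operatorname{int}B}d_jf(z_j)^2+\lambda\int_B(f'')^2\Big\}.$$

Summing over the blocks,

$$\sum_B\max_Bf^2\le\kappa\,Q(f). \tag{A.1}$$

The left side is at least $\|f\|_\infty^2$, and it is also at least $m\|f\|^2$.

(ii) Taking $f=l_j$ in (2) gives $Q(l_j)=d_js_j$. Since $d_js_j^2\le Q(l_j)$, we have $0\le s_j\le1$. By (i), $s_j^2\le\kappa Q(l_j)\le\kappa s_j$, so $s_j\le\kappa$.

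(iii) Write $\hat\mu-\mu=b+\sum_j\varepsilon_jl_j$, where $b=\sum_j\mu(z_j)l_j-\mu$ is nonrandom. By (2),

$$Q(b)=\sum_jd_j\mu(z_j)b(z_j)-[\mu,b]=-\lambda\int_0^1\mu''b''\le\lambda^{1/2}\|\mu''\|\,Q(b)^{1/2}.$$

Hence $Q(b)\le\lambda\|\mu''\|^2$. When $Q(\hat\mu-\mu)$ is expanded, the cross terms have mean zero by (1), so

$$E\,Q(\hat\mu-\mu)=Q(b)+\sum_jE(\varepsilon_j^2)\,d_js_j\le\lambda\|\mu''\|^2+\sigma^2\sum_js_j.\qquad\square$$

### A.2 Proof of Theorem 1 and Corollary 1

Take $J\ge6a$ so large that all $d_j\ge1/2$, and put $M=\lfloor J/(6a)\rfloor\ge J/(12a)$. If a cell contains $k$ knots, they cut it into $k+1$ pieces of length at most $a/J$. Thus $k\ge J/(3am)-1$, and

$$w_m\ge\frac{J}{12am}\qquad\text{for }1\le m\le M. \tag{A.2}$$

Suppose first that $\lambda\ge J/M^4$. Then $m=\lceil(J/\lambda)^{1/4}\rceil$ is at most $M$, so (5) holds and (3) follows.

For large $J$ this case includes $\lambda\asymp J^{1/5}$, where $\kappa=O(J^{-4/5})$. Proposition 1 then gives

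$$E\|\hat\mu-\mu\|_\infty^2\le\kappa(\lambda\|\mu''\|^2+\sigma^2J\kappa)=O(J^{-3/5}),$$

which proves Corollary 1.

Suppose now that $\lambda<J/M^4$, and let $\Delta=\hat\mu-\mu$. Here $J^{-3/4}\lambda^{-1/4}>M/J\ge1/(12a)$, so it suffices to show $E\|\Delta\|^2=O(1)$. Apply Proposition 1(i) with $m=M$ and with $J/M^4$ in place of $\lambda$. By (A.2),

$$\|\Delta\|^2\le(300a+1)\big\{Q(\Delta)/J+M^{-4}\|\Delta''\|^2\big\}. \tag{A.3}$$

Proposition 1(ii)–(iii) gives $E\,Q(\Delta)\le\lambda\|\mu''\|^2+\sigma^2J=O(J)$.

For the other term, let $g(z)=\sum_j\varepsilon_j\phi(aJ(z-z_j))$. By (A3) the summands have disjoint supports. Therefore $\mu+g$ interpolates the data, and

$$E\|g''\|^2\le2\sigma^2J(aJ)^3\int_{\mathbb R}(\phi'')^2=O(J^4).$$

Since $\lambda\|\hat\mu''\|^2\le L(\hat\mu)\le L(\mu+g)=\lambda\|\mu''+g''\|^2$, we obtain $E\|\Delta''\|^2=O(J^4)$. Both terms in (A.3) thus have bounded expectation. $\square$

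## References

Craven, P. and G. Wahba (1979). Smoothing noisy data with spline functions. *Numerische Mathematik 31*, 377–403.

Eggermont, P. P. B. and V. N. LaRiccia (2006). Uniform error bounds for smoothing splines. In *High Dimensional Probability*, IMS Lecture Notes–Monograph Series 51, pp. 220–237.

Eggermont, P. P. B. and V. N. LaRiccia (2009). *Maximum Penalized Likelihood Estimation, Volume II: Regression*. Springer.

Green, P. J. and B. W. Silverman (1994). *Nonparametric Regression and Generalized Linear Models: A Roughness Penalty Approach*. Chapman and Hall.

Hwang, Y., E. R. Lee, D. Cho, and Q. Zhang (n.d.). A simple spline-based multilevel modeling approach for complex data. Manuscript.

Narcowich, F. J., J. D. Ward, and H. Wendland (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Mathematics of Computation 74*, 743–763.

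Pauwels, E., F. Bach, and J.-P. Vert (2018). Relating leverage scores and density using regularized Christoffel functions. In *Advances in Neural Information Processing Systems 31*. arXiv:1805.07943.

Ragozin, D. L. (1983). Error bounds for derivative estimates based on spline smoothing of exact or noisy data. *Journal of Approximation Theory 37*, 335–355.

Speckman, P. (1985). Spline smoothing and optimal rates of convergence in nonparametric regression models. *The Annals of Statistics 13*, 970–983.

Tuo, R. and L. Zou (2024). Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.

Utreras, F. I. (1988). Convergence rates for multivariate smoothing spline functions. *Journal of Approximation Theory 52*, 1–27.

van de Geer, S. A. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.
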